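\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bpsi}{\boldsymbol{\psi}}

\begin{document}

\title[]{A short proof of the common variable minimax theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given several graphs on one vertex set, Coifman, Marshall, and Steinerberger
showed how to find the function that is smoothest on all of them at once: under
a simplicity assumption, it is an eigenvector of the convex combination of
their rescaled Laplacians that has the largest spectral gap. Earlier proofs
differentiate the eigenvalue. We give a proof of a few lines that uses only the
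Rayleigh principle and the fact that a continuous function on a compact set has
a minimum.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Introduction}
Each graph in a collection $\mathcal{G}=\{G_1,\ldots,G_m\}$ with vertex set $V$
assigns a score to a function on $V$ through its Laplacian quadratic form, and
a low score means that the function is smooth. A \emph{common variable} is a
normalized function whose largest score is as small as possible. The minimax
theorem of Coifman, Marshall, and Steinerberger \cite{cms} reduces the
nonconvex problem of finding a common variable to the maximization of an
eigenvalue. The purpose of this note is to prove that theorem without
perturbation theory, derivatives, or convex duality.

\subsection{Motivating example} \label{example}
Let $V=\{1,2,3\}$, and let $G_k$ be the path on $V$ with middle vertex $k$. On
unit vectors of mean zero the three squared differences $(x_i-x_j)^2$ add up to
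$3$, so the scores on $G_1$ and $G_2$ are
$$
s_1(\bx)=3-(x_2-x_3)^2 \quad\text{and}\quad s_2(\bx)=3-(x_1-x_3)^2 .
$$
Both have minimum $1$. We can see that the average $\frac12 s_1+\frac12 s_2$
has a larger minimum without minimizing it. Where $s_2>1$, the average
certainly exceeds $1$. The remaining points are $\pm(1,0,-1)/\sqrt2$. These
stay away from the minimizers of $s_1$, and there the term
$\frac12 s_1=\frac54$ exceeds $1$ by itself. The same two cases prove the
theorem in general.

\subsection{Problem statement}
Suppose that a weighted average of the scores has minimum $\lambda$, attained
only at $\pm\bpsi$. If every graph gives $\bpsi$ a score of at most $\lambda$,
then $\bpsi$ is a common variable, because a maximum is never smaller than an
average. The whole problem is therefore the following: if some graph gives
$\bpsi$ a score above $\lambda$, find new weights with a larger minimum.

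\subsection{Related results} \label{related}
We know of two earlier proofs. The original one \cite[\S 2]{cms} controls a
perturbed eigenvector by the Davis--Kahan theorem, deduces a formula for the
gradient of the eigenvalue, and then treats interior and boundary maximizers
separately. He, Pados, and Kressner \cite[Theorem 2]{hpk} extend the result to
sums of eigenvalues, with a shorter proof. They quote the differentiability of
spectral functions to obtain the gradient, and read the first order optimality
condition as a saddle point inequality.

The result can also be reached from general minimax theorems. Kalantari
\cite{kal} uses semidefinite programming duality to prove a minimax identity
over positive semi-definite matrices of trace one, and a simple eigenvalue
forces the optimal matrix to have rank one. Ricceri \cite{ric} proves
topological minimax theorems in which uniqueness of minimizers takes the place
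of convexity.

Two ideas in our proof are classical. Moving a maximizer along a segment toward
a competitor is a standard step in the construction of saddle points, see
Ekeland and Temam \cite[Ch.~VI, \S 2]{et}; there one goes on to show that the
perturbed minimizers converge as the step tends to zero. Splitting the sphere
into a sublevel set of one quadratic form and its complement is a familiar way
to prove the lemma of Finsler \cite{fin} and Debreu \cite{deb} on definite
combinations of two forms. Our contribution is to observe that, for the common
variable problem, this splitting replaces the entire analysis of the perturbed
eigenvector. None of the results above is used below.

\subsection{Preliminaries} \label{prelim}
We keep the setting of \cite{cms}. Let $n=|V|\ge2$. By a Laplacian we mean any
symmetric positive semi-definite $n\times n$ matrix $\bL$ whose kernel is
spanned by the constant vector $\mathbf{1}$. Write
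$0=\lambda_0(\bL)<\lambda_1(\bL)\le\cdots\le\lambda_{n-1}(\bL)$ for its
eigenvalues and $\bpsi_0(\bL),\ldots,\bpsi_{n-1}(\bL)$ for corresponding
orthonormal eigenvectors, and set
$$
X=\{\bx\in\mathbb{R}^n:\mathbf{1}^\top\bx=0,\ \bx^\top\bx=1\}.
$$
Expanding $\bx\in X$ in these eigenvectors gives the Rayleigh principle
\begin{equation} \label{rayleigh}
\bx^\top\bL\bx=\lambda_1(\bL)+\sum_{j=2}^{n-1}
\big(\lambda_j(\bL)-\lambda_1(\bL)\big)\big(\bx^\top\bpsi_j(\bL)\big)^2 .
\end{equation}
Thus the minimum of the form on $X$ is $\lambda_1(\bL)$. It is attained at
$\pm\bpsi_1(\bL)$, and nowhere else if $\lambda_1(\bL)$ is simple.

\subsection{Main results}
Let $\bL_1,\ldots,\bL_m$ be Laplacians of $G_1,\ldots,G_m$. The score on $G_k$
and the optimal common score are
$$
s_k(\bx)=\frac{\bx^\top\bL_k\bx}{\lambda_1(\bL_k)}
\quad\text{and}\quad
s_{\mathcal{G}}=\min_{\bx\in X}\max_{1\le k\le m}s_k(\bx).
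$$
Let $T=\{\bt\in[0,1]^m:t_1+\cdots+t_m=1\}$, with vertices
$\mathbf{e}_1,\ldots,\mathbf{e}_m$. For $\bt\in T$ put
$$
\bL_{\bt}=\sum_{k=1}^m t_k\frac{\bL_k}{\lambda_1(\bL_k)},
\quad\text{so that}\quad
\bx^\top\bL_{\bt}\bx=\sum_{k=1}^m t_k s_k(\bx).
$$
This form is nonnegative and vanishes exactly on constant vectors, so
$\bL_{\bt}$ is again a Laplacian. For completeness we first record the
elementary bounds of \cite[Theorem 1.1]{cms}.

\begin{theorem}[Upper and lower bounds] \label{thm1}
Every $\bt\in T$ satisfies
$$
\lambda_1(\bL_{\bt})\le s_{\mathcal{G}}\le
\max_{1\le k\le m}s_k\big(\bpsi_1(\bL_{\bt})\big).
$$
\end{theorem}

The main theorem says that the two bounds meet at the best choice of weights.

\begin{theorem}[Common variable minimax theorem] \label{thm2}
Let $\bt^*$ be any maximizer of $\lambda_1(\bL_{\bt})$ over $\bt\in T$. If
$\lambda_1(\bL_{\bt^*})$ is a simple eigenvalue, then
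$$
\argmin_{\bx\in X}\max_{1\le k\le m}s_k(\bx)=\{\pm\bpsi_1(\bL_{\bt^*})\}
\quad\text{and}\quad
s_{\mathcal{G}}=\lambda_1(\bL_{\bt^*}).
$$
\end{theorem}

This contains \cite[Theorem 1.2]{cms}, which is stated under the assumption
that $\lambda_1(\bL_{\bt})$ is simple for every $\bt\in T$.

\begin{remark}[Other normalizations] \label{norm}
The values of the factors $1/\lambda_1(\bL_k)$ play no role in the proofs. As
in \cite{cms}, they may be replaced by arbitrary positive constants.
\end{remark}

\section{Proof of main results}

\subsection{Proof of Theorem \ref{thm1}}
\begin{proof}
For $\bx\in X$ we have
$\lambda_1(\bL_{\bt})\le\sum_k t_ks_k(\bx)\le\max_k s_k(\bx)$ by
\eqref{rayleigh}, which gives the lower bound. The upper bound holds because
$\bpsi_1(\bL_{\bt})\in X$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}} \label{proof2}
\begin{proof}
Write $\lambda=\lambda_1(\bL_{\bt^*})$, $\bpsi=\bpsi_1(\bL_{\bt^*})$, and
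$q=\sum_k t_k^*s_k$. By \eqref{rayleigh}, $q\ge\lambda$ on $X$, with equality
only at $\pm\bpsi$.

Suppose that $s_k(\bpsi)>\lambda$ for some $k$. Then the compact set
$$
K=\{\bx\in X:s_k(\bx)\le\lambda\}
$$
contains neither $\bpsi$ nor $-\bpsi$, so $q>\lambda$ on $K$. By compactness,
there is $\theta\in(0,1)$ such that $\theta q>\lambda$ on $K$. (If $K$ is
nonempty, take any $\theta$ strictly between $\lambda/\min_K q$ and $1$.) Now
\begin{equation} \label{key}
\theta q+(1-\theta)s_k>\lambda \quad\text{on all of } X.
\end{equation}
Indeed, this holds on $K$ because $s_k\ge0$, and off $K$ because $q\ge\lambda$
and $s_k>\lambda$. The left side of \eqref{key} is the quadratic form of
$\bL_{\bt}$ for $\bt=\theta\bt^*+(1-\theta)\mathbf{e}_k\in T$. Hence
$\lambda_1(\bL_{\bt})>\lambda$, contrary to the choice of $\bt^*$.

Therefore $s_k(\bpsi)\le\lambda$ for all $k$, and every $\bx\in X$ satisfies
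$$
\max_k s_k(\bpsi)\le\lambda\le q(\bx)\le\max_k s_k(\bx).
$$
For $\bx=\pm\bpsi$ the two ends agree, and for every other $\bx$ the middle
inequality is strict. This proves both assertions.
\end{proof}

\section{An example with a double eigenvalue}
Simplicity at $\bt^*$ cannot be dropped. Take all three paths $G_1,G_2,G_3$ of
\S\ref{example}, so that $s_k(\bx)=3-(x_i-x_j)^2$ on $X$, where
$\{i,j,k\}=\{1,2,3\}$. Every $\bL_{\bt}$ has trace $4$, so
$\lambda_1(\bL_{\bt})\le2$. Since $s_1+s_2+s_3=6$ on $X$, the uniform weights
are optimal, and they give the double eigenvalue $2$.

On the other hand, let $a$ be the smallest of the three distances $|x_i-x_j|$.
The largest is at least $2a$, so $3\ge6a^2$ and
$\max_k s_k(\bx)=3-a^2\ge\frac52$, with equality at $(1,0,-1)/\sqrt2$. Thus
$s_{\mathcal{G}}=\frac52>2$. Moreover, $(1,1,-2)/\sqrt6$ is an eigenvector for
the optimal eigenvalue but is not a common variable, since its score on $G_3$
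is $3$.

\section{Comments and Remarks}

\subsection{Extension to multiple functions}
The argument of \S\ref{proof2} needs only that the $s_k$ are nonnegative
continuous functions on a compact set, and that each of them is constant on the
set where $q$ is minimal. It therefore also proves the extension in
\cite[Theorem 2]{hpk}, with the spectral gap required only at the maximizer.

To see this, fix $1\le d\le n-2$. Replace $X$ by the compact set of $n\times d$
matrices $\bY$ with orthonormal columns of mean zero, and let
$s_k(\bY)=\tr(\bY^\top\bL_k\bY)/\lambda_1(\bL_k)$, or use any other
normalization as in Remark \ref{norm}. Then
$$
\sum_{k=1}^m t_ks_k(\bY)=\sum_{j=1}^{n-1}p_j\lambda_j(\bL_{\bt}),
\quad\text{where}\quad p_j=\|\bY^\top\bpsi_j(\bL_{\bt})\|^2 .
$$
The $p_j$ lie in $[0,1]$ and add up to $d$, so the minimum over $\bY$ is
$g(\bt)=\sum_{j=1}^d\lambda_j(\bL_{\bt})$; this is Ky Fan's principle. Let
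$\bt^*$ maximize $g$, and assume that
$\lambda_d(\bL_{\bt^*})<\lambda_{d+1}(\bL_{\bt^*})$. Then $q$ is minimal
exactly when $p_1=\cdots=p_d=1$, that is, when the columns of $\bY$ span the
same space as $\bpsi_1(\bL_{\bt^*}),\ldots,\bpsi_d(\bL_{\bt^*})$. Each $s_k$
depends only on the projection $\bY\bY^\top$, so it is constant on these
matrices. With them in place of $\pm\bpsi$, and $g(\bt)$ in place of
$\lambda_1(\bL_{\bt})$, the proof in \S\ref{proof2} shows that they are
precisely the minimizers of $\max_k s_k$, and that the minimum is $g(\bt^*)$.

\subsection{Summary and discussion}
The proofs in \cite{cms,hpk} compute the rate at which $\lambda_1(\bL_{\bt})$
changes with the weights, and the work lies in justifying that computation. The
minimax theorem needs less: it is enough to exhibit one better choice of
weights, which \eqref{key} does. Since the new weights are a convex combination
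of two points of $T$, the boundary of $T$ needs no separate treatment. Our
argument does not yield the gradient formula of \cite[Lemma 2.1]{cms}, which
remains useful for finding $\bt^*$ numerically.

\end{document}
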